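# A Short Proof that the Centre of Mass Approximates the Bayes Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes point machine rests on a theorem of Herbrich, Graepel and Campbell which bounds the excess generalisation error of the centre of mass over the Bayes point. We show that this theorem is false as printed, and prove a corrected version in a few lines under the same hypotheses. The proof divides the error of the usual linear approximation to the arc cosine by its argument, and observes that the quotient obeys a triangle inequality. The corrected bound holds sample by sample, gives the same convergence, and is within a factor 1.2 of the bound apparently intended. We also prove the intended bound itself for the uniform prior, show that it fails sample by sample for general priors, and determine the least bound that can replace it.

## 1. Introduction

A Bayesian learner who must commit to one linear classifier should choose the *Bayes point*, which has the least expected error under the posterior. The normalised posterior mean, or *centre of mass*, is much easier to estimate. Herbrich et al. (2001, Theorem 10) justify using it by bounding the difference between the two errors for spherical Gaussian inputs. They replace angular distance by squared Euclidean distance, estimate the error of this replacement, and minimise the resulting Lagrangian. The estimate is needed both at the centre of mass and at the Bayes point, and at the latter it depends on a position that is not known.

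In this paper we compare the centre of mass directly with an arbitrary classifier. The comparison consists of one identity and two triangle inequalities. It needs no Lagrangian and no information about where the Bayes point lies.

The printed statement cannot be proved, because it has a counterexample. We therefore keep all its hypotheses and its concentration parameter, and change only the bounding function. Section 2.1 explains the change, and Section 4 states what we leave unsettled.

The Euclidean approximation and the function $f$ below are taken from Herbrich et al. (2001), who build on Watkin (1993) and Ruján (1997). We know of no later proof of their theorem. Our absolute constant comes from a one-variable inequality of Goemans and Williamson (1995), and Lemma 3 is an instance of the standard device of composing a metric with a concave function. In related work, Maurer (2008) proves that the Bayes point is unique for the uniform prior. Gilad-Bachrach et al. (2004) and Bernstein et al. (2021) compare Bayes point machines multiplicatively with the Bayes and Gibbs strategies, respectively.

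Section 2 contains the theorem and its complete proof, and Section 3 gives two counterexamples. The appendix proves two refinements of the constants, neither of which is needed for the main theorem.

Vectors are set in bold and random variables in sans serif. We write $\mathcal W$ for the unit sphere of the feature space $\mathbb R^d$.

## 2. The Centre of Mass and the Bayes Point

A target $\mathsf W\in\mathcal W$ is drawn from an arbitrary prior. The training sample $\mathsf Z$ consists of $m\ge1$ independent spherical Gaussian inputs $\mathbf x_i$, drawn independently of $\mathsf W$, with labels $y_i=\operatorname{sign}\langle\mathbf x_i,\mathsf W\rangle$. We write $\mathbf E_z$ for expectation under the posterior given $\mathsf Z=z$.

The probability that $\mathbf v,\mathbf w\in\mathcal W$ label a new input differently is

$$D(\mathbf v,\mathbf w)=\frac{\arccos\langle\mathbf v,\mathbf w\rangle}{\pi}.$$

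This is clear if $\mathbf v=\pm\mathbf w$. Otherwise the projection of the input onto their span has a uniformly distributed direction, and the labels differ on two sectors of angle $\arccos\langle\mathbf v,\mathbf w\rangle$. Being a probability of disagreement, $D$ satisfies the triangle inequality.

**Definition 1 (Bayes Point and Centre of Mass)** *Let $R_z(\mathbf v):=\mathbf E_z[D(\mathbf v,\mathsf W)]$. A* Bayes point *$\mathbf w_{\rm bp}$ is a minimiser of $R_z$ on $\mathcal W$, and the* centre of mass *is $\mathbf w_{\rm cm}:=\mathbf E_z[\mathsf W]/\|\mathbf E_z[\mathsf W]\|$. We put*

$$\Delta(z):=R_z(\mathbf w_{\rm cm})-R_z(\mathbf w_{\rm bp})\ge0,\qquad \varepsilon(z):=\min_{\mathbf w}|\langle\mathbf w_{\rm cm},\mathbf w\rangle|,$$

*where $\mathbf w$ ranges over the support of the posterior.*

The posterior mean is non-zero because $y_1\langle\mathbf x_1,\mathsf W\rangle>0$ almost surely. The *average generalisation error* of an algorithm $\mathcal A$ is $\overline R_m[\mathcal A]:=\mathbf E[D(\mathcal A(\mathsf Z),\mathsf W)]$. For the algorithms that return these two points, conditioning on $\mathsf Z$ gives

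$$\left|\overline R_m[\mathcal A_{\rm cm}]-\overline R_m[\mathcal A_{\rm bp}]\right|=\mathbf E[\Delta(\mathsf Z)].\tag{1}$$

All bounds will be expressed through

$$f(t):=\frac{\arccos t}{\pi}-\frac{1-t}{2}=\frac t2-\frac{\arcsin t}{\pi}.$$

This function is odd, is concave on $[0,1]$, and vanishes at $0$ and $1$.

### 2.1 The Published Bound

Theorem 10 of Herbrich et al. (2001) asserts that (1) is at most $\mathbf E[\kappa_0(\varepsilon(\mathsf Z))]$, where $\kappa_0$ is the first of the functions

$$\kappa_0(\varepsilon):=\begin{cases}f(\varepsilon)&\text{if }\varepsilon<0.23\\0.11&\text{otherwise,}\end{cases}\qquad\quad \kappa_1(\varepsilon):=\begin{cases}f(\varepsilon)&\text{if }\varepsilon>0.77\\0.11&\text{otherwise.}\end{cases}$$

Section 3.1 refutes this assertion. The authors go on to use that their bound vanishes as $\varepsilon\to1$, so they presumably meant $\kappa_1$. Their argument does not establish that version either, since it incurs a second approximation error at $\mathbf w_{\rm bp}$. It treats one sample at a time, and Section 3.2 shows that $\Delta(z)\le\kappa_1(\varepsilon(z))$ can fail. Any proof of this kind must therefore use a function that is somewhere larger than $\kappa_1$.

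### 2.2 The Corrected Bound

Let

$$\omega(t):=\frac{f(t)}{t}=\frac12-\frac{\arcsin t}{\pi t},\qquad \omega(0):=\frac12-\frac1\pi.$$

**Theorem 2 (Excess Error of the Centre of Mass)** *Let $\kappa(\varepsilon):=\min\{\omega(\varepsilon),\,0.122\}$. For every prior, every $m\ge1$ and almost every sample $z$ we have $\Delta(z)\le\kappa(\varepsilon(z))$. Consequently,*

$$\left|\overline R_m[\mathcal A_{\rm cm}]-\overline R_m[\mathcal A_{\rm bp}]\right|\le\mathbf E[\kappa(\varepsilon(\mathsf Z))].$$

The reason for dividing $f$ by its argument is the following lemma.

**Lemma 3 (Triangle Inequality for $\omega$)** *The function $\omega$ is even, non-negative and non-increasing on $[0,1]$. For all $\mathbf c,\mathbf v,\mathbf w\in\mathcal W$,*

$$\left|\omega(\langle\mathbf v,\mathbf c\rangle)-\omega(\langle\mathbf v,\mathbf w\rangle)\right|\le\omega(\langle\mathbf c,\mathbf w\rangle).$$

**Proof** The even function $y/\sin y$ is convex on $[-\pi/2,\pi/2]$, because its logarithm has second derivative $1/\sin^2y-1/y^2\ge0$. Substituting $y=\pi/2-x$, we see that $\Omega(x):=\omega(\cos x)$ is concave on $[0,\pi]$, symmetric about $\pi/2$ and zero at both ends. In particular it is non-decreasing on $[0,\pi/2]$, which gives the first claim.

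By concavity, the increment of $\Omega$ over an interval of length $u$ lies between $\Omega(\pi)-\Omega(\pi-u)=-\Omega(u)$ and $\Omega(u)-\Omega(0)=\Omega(u)$. Replacing $\mathbf w$ by $-\mathbf w$ if necessary, assume that the angle $a$ between $\mathbf c$ and $\mathbf w$ is at most $\pi/2$. The angles from $\mathbf v$ to $\mathbf c$ and to $\mathbf w$ differ by some $u\le a$, and $\Omega(u)\le\Omega(a)$. ■

**Proof of Theorem 2** Fix $z$, and write $\mathbf c:=\mathbf w_{\rm cm}$, $\mathbf v:=\mathbf w_{\rm bp}$ and $\mathbf E_z[\mathsf W]=\rho\,\mathbf c$ with $\rho>0$. Put

$$\tau:=\langle\mathbf c,\mathbf v\rangle,\qquad\mathsf S:=\langle\mathbf c,\mathsf W\rangle,\qquad\mathsf T:=\langle\mathbf v,\mathsf W\rangle,$$

so that $\mathbf E_z[\mathsf S]=\rho$ and $\mathbf E_z[\mathsf T]=\rho\tau$. The triangle inequality gives $\Delta\le D(\mathbf c,\mathbf v)$. Writing each distance as $\arccos(t)/\pi=(1-t)/2+t\,\omega(t)$, we obtain

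$$\begin{aligned}(1+\rho)\Delta&\le\Delta+\rho D(\mathbf c,\mathbf v)\\&=\mathbf E_z\big[\mathsf S\,\omega(\mathsf S)+\mathsf T\,(\omega(\tau)-\omega(\mathsf T))\big]\\&\le\mathbf E_z\big[(\mathsf S+1)\,\omega(\mathsf S)\big]\\&\le(1+\rho)\,\omega(\varepsilon).\end{aligned}$$

In the second line the terms $(1-t)/2$ have cancelled. The third line uses Lemma 3 and $|\mathsf T|\le1$, and the fourth uses $|\mathsf S|\ge\varepsilon$ and $\mathsf S+1\ge0$. Hence $\Delta\le\omega(\varepsilon)$.

For the constant we use the calculus fact (Goemans and Williamson, 1995) that

$$\alpha:=\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}=0.87856\ldots$$

It gives

$$R_z(\mathbf v)\ge\alpha\,\frac{1-\rho\tau}{2},\qquad1-R_z(\mathbf c)=R_z(-\mathbf c)\ge\alpha\,\frac{1+\rho}{2}.\tag{2}$$

Adding these and using $\tau\le1$ yields $\Delta\le1-\alpha<0.122$. The averaged bound follows from (1). ■

The theorem gives the convergence for which the original bound was designed. An infinite sequence of inputs is almost surely dense. The nested compact sets $\{\mathbf w\in\mathcal W: y_i\langle\mathbf x_i,\mathbf w\rangle\ge0\text{ for all }i\le m\}$ therefore shrink to the target. Each contains $\mathbf w_{\rm cm}$ and the support of the posterior, so $\varepsilon(\mathsf Z)\to1$ almost surely. Since $\omega(1)=0$, bounded convergence shows that (1) tends to zero as $m\to\infty$.

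### 2.3 Refinements of the Constants

We have $\kappa\le1.2\,\kappa_1$ everywhere: for $\varepsilon\ge0.84$ the ratio is at most $1/\varepsilon$, and for smaller $\varepsilon$ we have $\kappa_1>0.102$. The factor can be removed for the uniform prior, which is the one used in the algorithms of Herbrich et al. (2001).

**Theorem 4 (The Intended Constants)** *If the prior is uniform, then $\Delta(z)\le\kappa_1(\varepsilon(z))$ for almost every $z$. For an arbitrary prior, the same inequality holds whenever $\langle\mathbf w_{\rm cm},\mathbf w\rangle\ge0$ on the support of the posterior.*

Without such an assumption, the exact answer is as follows.

**Theorem 5 (The Least Possible Bound)** *For every prior and almost every $z$ we have $\Delta(z)\le\kappa_*(\varepsilon(z))$, where*

$$\kappa_*(\varepsilon):=\max_{\varepsilon\le t\le1}\frac{2f(t)}{1+t}.$$

*For each $m\ge1$ and $d\ge3$, this is the least continuous non-increasing function with that property.*

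The upper bounds are proved in Appendix A, and minimality in Section 3.2.

## 3. Counterexamples

Both examples use finitely supported priors. It is therefore immaterial whether $\varepsilon(z)$ is defined through the support of the posterior or through its atoms.

### 3.1 The Printed Bound Fails on Average

Let $d=2$ and $m=1$. Let $Q$ put mass $2/3$ on $(1,0)$ and mass $1/3$ on $(0,1)$. Take the prior $(1-\frac1n)Q+\frac1nU_n$, where $U_n$ is uniform on the vertices of a regular $n$-gon in $\mathcal W$.

The classifiers consistent with the sample form a half circle, whose closure contains a vector orthogonal to $\mathbf w_{\rm cm}$. Almost surely a consistent vertex lies within angle $2\pi/n$ of that vector, so $\varepsilon(\mathsf Z)\le2\pi/n$. Hence $\mathbf E[\kappa_0(\varepsilon(\mathsf Z))]\to0$ as $n\to\infty$.

On the other hand, with probability at least $(1-\frac1n)/2$ the vector $y_1\mathbf x_1$ lies in the positive quadrant. Uniformly on this event, the posterior tends to $Q$ and $\mathbf w_{\rm cm}$ tends to $(2,1)/\sqrt5$. Under $Q$, the error of this vector exceeds that of $(1,0)$ by $\arctan(1/2)/(3\pi)$. Since $\Delta\ge0$ always,

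$$\liminf_{n\to\infty}\mathbf E[\Delta(\mathsf Z)]\ge\frac{\arctan(1/2)}{6\pi}>0.024.$$

Thus the printed theorem fails for all large $n$.

### 3.2 The Intended Bound Fails for Single Samples

Fix $0<s<1$ and $1/(1+s)<p<1$. Put mass $p/2$ on each of $(s,\pm\sqrt{1-s^2})$ and mass $1-p$ on $(-1,0)$. This distribution has $\mathbf c=(1,0)$, $\rho=p(1+s)-1$ and $\varepsilon=s$. Comparing $\mathbf c$ with $-\mathbf c$ gives

$$\Delta\ge2pf(s)-\rho,$$

and the right-hand side tends to $2f(s)/(1+s)$ as $p\downarrow1/(1+s)$.

To obtain a posterior, replace each of the three points $\mathbf w$ by $(\sqrt{1-\delta^2}\,\mathbf w,\delta)\in\mathbb R^3\subseteq\mathbb R^d$ with small $\delta>0$, and take the result as the prior. With positive probability all $m$ inputs lie so close to the positive third axis that the three classifiers agree on them. The posterior then equals the prior. For fixed $p$, the values of $\Delta$ and $\varepsilon$ tend to their planar values as $\delta\to0$.

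Every continuous bound valid for almost all samples is therefore at least $2f(s)/(1+s)$ at $s$. This proves the minimality in Theorem 5. At $s=0.8$ this value exceeds $0.116$, which is larger than both $f(0.8)<0.105$ and $0.11$.

## 4. Discussion and Conclusion

Lemma 3 says that the relative error of the Euclidean approximation, seen from any classifier, is almost constant over a concentrated posterior. The constant part multiplies a linear function, whose expectation is fixed by the centre of mass. This is why the Bayes point never has to be located. Gaussianity was used only to obtain uniformly distributed input directions.

One question is left unsettled. The example in Section 3.2 concerns a set of samples of positive probability, so it does not exclude that $\mathbf E[\Delta(\mathsf Z)]\le\mathbf E[\kappa_1(\varepsilon(\mathsf Z))]$ holds for every prior. We have proved this averaged inequality exactly for the uniform prior. For general priors we have proved it only up to a factor 1.2 by Theorem 2, or 1.13 by Theorem 5. Removing the factor would require compensation between different samples, which neither our argument nor the original one provides.

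## Appendix A. Proofs of the Refinements

We keep the notation of the proof of Theorem 2 and introduce the angles

$$a:=\arccos\mathsf S,\qquad b:=\arccos\mathsf T,\qquad\varphi:=\arccos\tau,\qquad\theta:=\arccos\varepsilon.$$

Thus $\pi\Delta=\mathbf E_z[a-b]\le\varphi$.

### A.1 Proof of Theorem 4

We may assume $d\ge2$, since otherwise the posterior is a point mass. For the uniform prior, the posterior is uniform on a spherically convex set containing $\mathbf c$. Its support is connected, so $\varepsilon>0$ forces $\mathsf S\ge\varepsilon$.

Suppose first that $\varepsilon>0.77$. Under either hypothesis we then have $a\le\theta$. The vector $\mathsf W_\perp:=\mathsf W-\mathsf S\mathbf c$ has mean zero and norm at most one, and

$$b\ge\|\mathsf W-\mathbf v\|\ge\langle\mathsf W-\mathbf v,\mathsf W_\perp\rangle=\sin^2a-\langle\mathbf v,\mathsf W_\perp\rangle.$$

Since $x-\sin^2x$ is increasing and $1+\varepsilon>\pi/2$,

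$$\pi\Delta\le\mathbf E_z[a-\sin^2a]\le\theta-(1-\varepsilon)(1+\varepsilon)\le\pi f(\varepsilon).$$

It remains to prove $\Delta\le0.11$. This is immediate if $\varphi\le0.11\pi$. Otherwise $\tau<0.941$, and (2) gives $R_z(\mathbf v)\ge0.439-0.414\rho$. As $R_z(\mathbf c)=(1-\rho)/2+\mathbf E_z[f(\mathsf S)]$, we obtain

$$\Delta\le0.061+\mathbf E_z[\chi(\mathsf S)],\qquad\chi(t):=f(t)-0.086\,t.$$

On $[0,1]$ the concave function $\chi$ is maximal where $\sqrt{1-t^2}=1/(0.414\pi)$, and its value there is below $0.045$. This settles the case $\mathsf S\ge0$.

For the uniform prior, condition on the direction of $\mathsf W_\perp$. By convexity, $a$ then has density proportional to $\sin^{d-2}a$ on an interval starting at $0$. Because $\chi$ is odd, the contribution of any angles $a>\pi/2$ cancels against that of the angles $\pi-a$. Only values $\mathsf S\ge0$ remain, so again $\mathbf E_z[\chi(\mathsf S)]\le0.045$. ■

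### A.2 Proof of the Upper Bound in Theorem 5

Let $A(x):=(\pi-x)/(1+\cos x)$, so that $2f(t)/(1+t)=1-2A(x)/\pi$ for $t=\cos x$. On $(0,\pi/2]$ the derivative of $A$ has the sign of $\pi-x-\cot(x/2)$. This expression is increasing and has a single zero $\theta_0\approx0.81$. Since $f\le0$ on $[-1,0]$, the definition of $\alpha$ gives $\alpha=2A(\theta_0)/\pi$.

If $\theta\ge\theta_0$ then $\kappa_*(\varepsilon)=1-\alpha$, and (2) suffices. If $\theta=0$ then $\Delta=0$ by Theorem 2. So assume $0<\theta<\theta_0$, and write $A:=A(\theta)$ and $k:=\kappa_*(\varepsilon)=1-2A/\pi$. Then

$$\pi-\theta\le\cot(\theta/2),\qquad2\max\{f(\mathsf S),0\}\le k(1+\mathsf S).\tag{3}$$

*Case 1: $|\tau|\le\varepsilon$.* Write $\mathbf v=\mathbf c\cos\varphi+\mathbf e\sin\varphi$ with $\mathbf e$ a unit vector orthogonal to $\mathbf c$, and put $r:=b-\varphi\mathsf S+\langle\mathbf e,\mathsf W\rangle$. We claim that $r\le a$ at every point of the sphere with $a\le\theta$.

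Since $\theta\le\varphi\le\pi-\theta$, (3) gives $\varphi\le\cot(\theta/2)$. Also $\varphi+\cot\varphi\le\theta+\cot\theta\le1/\sin\theta+\cot\theta=\cot(\theta/2)$. Writing $b=\varphi+u$ with $|u|\le a$, we find

$$\begin{aligned}r&=u-\sin u+\varphi(1-\cos a)+(\cos u-\cos a)\cot\varphi\\&\le a-\sin a+(1-\cos a)\cot(\theta/2)\le a,\end{aligned}$$

where the last step uses $1-\cos a=\sin a\tan(a/2)$. This proves the claim.

Applied to $-\mathbf v$, the claim gives $a-r\le2\pi f(\mathsf S)$ when $\mathsf S\ge\varepsilon$. Applied to $-\mathsf W$, it gives $a-r\le0$ when $\mathsf S\le-\varepsilon$. By (3),

$$(1+\rho)\pi\Delta\le\pi\Delta+\rho\varphi=\mathbf E_z[a-r]\le(1+\rho)\pi k.$$

*Case 2: $|\tau|>\varepsilon$.* Let $\sigma:=\operatorname{sign}\tau$ and $\lambda:=1/\sin\theta$. By (3) we have $\lambda\ge A$. The function $g(x):=x+\lambda\cos x$ decreases on $[\theta,\pi-\theta]$ and increases elsewhere on $[0,\pi]$. Moreover,

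$$g(0)=\lambda,\qquad g(2\theta)=\lambda+2(\theta-\sin\theta),\qquad g(\pi-\theta)=A-(\lambda-A)\varepsilon.$$

Hence $g\ge\lambda$ on $[0,2\theta]$, and $g\ge A-(\lambda-A)\varepsilon$ on $[0,\pi]$. Either $\sigma\mathsf S\ge\varepsilon$, which implies $b\le2\theta$, or $\sigma\mathsf S\le-\varepsilon$. In both cases $g(b)\ge A+(\lambda-A)\sigma\mathsf S$. Taking expectations,

$$\pi R_z(\mathbf v)\ge A-\rho\sigma\big(A-\lambda(1-|\tau|)\big)\ge A(1-\rho),$$

because $0\le\lambda(1-|\tau|)\le\tan(\theta/2)\le1\le A$. Thus $R_z(\mathbf v)\ge(1-k)(1-\rho)/2$. On the other hand, (3) gives $R_z(\mathbf c)\le(1-\rho)/2+k(1+\rho)/2$. Subtracting yields $\Delta\le k$. ■
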